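\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The dose limit of Poisson phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radiation damage limits the number of photons that diffraction imaging can spend on a specimen. In this paper, we ask how well a complex Gaussian object can be reconstructed from $\delta$ photons per pixel, by any method and with a deterministic measurement system. For every system, the squared correlation between object and reconstruction is asymptotically at most $(1+\delta)/(3\delta e^{1/\delta}-2\delta-1)$, which is exponentially small at low dose. For systems whose average coherence tends to zero, we find the sharp bound at every dose. It vanishes exactly when $\delta\le1$, so one photon per pixel is a threshold. The bound is attained by explicit chirp masks and, on each illuminated patch, by densely scanned ptychography with a random phase probe. We also show that the regularization parameter of the Poisson log-likelihood loss arises as a posterior variance, and we compute its value.
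\end{abstract}

\section{Introduction}

A diffraction experiment records intensities, and it does so by counting particles. If $x\in\C^n$ represents the object, the data are independent counts
\begin{equation}\label{model}
y_i\sim\operatorname{Poisson}\bigl(|\ip{a_i}{x}|^2\bigr),\qquad i=1,\dots,m,
\end{equation}
where $\ip{a}{x}=a^*x$. The nonzero vectors $a_i$ describe the instrument, and $A$ denotes the matrix with rows $a_i^*$. In ptychography, for instance, they are modulated translates of one probe. We model an object without special structure by $x\sim\mathcal{CN}(0,I_n)$. If $A^*A=\delta I$, the expected total count is $\delta n$, so $\delta$ is the \emph{dose} per pixel of the object. Uneven illumination and losses are covered by $\|A\|^2\le\delta$.

Diederichs, Filbir and R\"omer \cite{DFR} study \eqref{model} when the counts are small. They apply gradient descent to variance-stabilized losses and to
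\begin{equation}\label{loss}
\mathcal L_{P,\varepsilon}(v)=\sum_i|\ip{a_i}{v}|^2-y_i\log\bigl(|\ip{a_i}{v}|^2+\varepsilon\bigr).
\end{equation}
Their analysis applies to arbitrary $A$ and concerns convergence to stationary points. The error as a function of the dose is examined numerically, and the choice of $\varepsilon$ is left open. This raises the question of what error a given dose permits at all, whatever the loss and the instrument.

Precise answers are known for random matrices. Error rates at low dose were obtained in \cite{DKRS}, and the optimal order for sub-Gaussian vectors in \cite{HLN}. For Gaussian vectors, the threshold of the best spectral method \cite{MM} was evaluated for Poisson data in \cite[Example~1]{LAL}. In our notation it reads $n/m+1/\delta=1$. The Bayes-optimal error at fixed $m/n$ is known when $A$ is Gaussian or has a Gaussian factor \cite{BKMMZ,MLKZ}. For structured matrices, there are universality theorems for particular estimators \cite{DB,DSL} and Fisher information bounds \cite{WUC,YXZ}. The former do not constrain other estimators, and the latter are local and do not detect a threshold.

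Our results concern the best possible relative squared error, up to a global phase, as $n\to\infty$. For \emph{every} system with $\|A\|^2\le\delta$, this error is at least $1-B(\delta)$, where
\begin{equation}\label{B}
B(\delta)=\frac{1+\delta}{3\delta e^{1/\delta}-2\delta-1}
\end{equation}
(Theorem~\ref{all}). For example, $B(0.2)<0.014$ and $B(0.1)<0.0002$. To state the sharp result, define the \emph{average coherence}
\[
\kappa(A)=\frac1n\sum_{i,j}\frac{|\ip{a_i}{a_j}|^4}{\|a_i\|^2\|a_j\|^2}.
\]
It is small when the dose is spread thinly over many different measurements, which is a low-count regime. Put $q(\delta)=0$ for $\delta\le1$. For $\delta>1$, let $q(\delta)$ be the solution in $(0,1)$ of
\begin{equation}\label{q}
\int_0^\infty\frac{(1-q)r}{1-q+qr}\,e^{-r}\,dr=\frac1\delta .
\end{equation}
If $\kappa(A)\to0$, then no estimator has error below $1-q(\delta)$ (Corollary~\ref{limit}). No randomness of $A$, delocalization of its rows or bound on $m$ is assumed. Under a mixing condition the error $1-q(\delta)$ is attained (Theorem~\ref{attain}). Thus reconstruction begins at one photon per pixel, the error is $1/2$ at $\delta\approx2.48$, and it behaves like $1/\delta$ at high dose.

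Equation \eqref{q} is the formal limit $m/n\to\infty$ of the Gaussian fixed point equation in \cite{BKMMZ,MLKZ}. What is new is that it governs all these deterministic systems. The main tool is a central limit theorem for posterior distributions along a fixed frame, which takes the place of the central limit theorems for Gaussian projections \cite{Reeves}.

Section~\ref{s2} proves this central limit theorem. Section~\ref{s3} derives identities for the posterior mean and studies a scalar model. The main theorems follow in Section~\ref{s4}. Section~\ref{s5} treats ptychography and the parameter $\varepsilon$, and Section~\ref{s6} lists what remains open.

\section{Posterior distributions along a frame}\label{s2}

All objects depend on $n$, and limits refer to $n\to\infty$. Let $e_i\in\C^n$ be unit vectors and $w_i>0$ weights with $\sum_iw_ie_ie_i^*=I$, so that $\sum_iw_i=n$. Put
\[
G_{ij}=\ip{e_i}{e_j},\qquad \kappa=\frac1n\sum_{i,j}w_iw_j|G_{ij}|^4 .
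\]
We often draw the index $i$ at random, with probabilities $w_i/n$ and independently of everything else. The symbol $\Eb$ denotes expectation including this draw.

Let $X=(X^1,\dots,X^p)$, $p\in\{1,2\}$, consist of arbitrarily dependent $\mathcal{CN}(0,I_n)$ vectors, and let $Y$ be any observation. We add the observation $Z_h=hX+\mathcal B_h$, where $\mathcal B$ is an independent standard complex Brownian motion. In this section we identify $u\in\C$ with $\sqrt2(\operatorname{Re}u,\operatorname{Im}u)$, so that standard complex Gaussians become standard real ones. Let $C_h$ be the real covariance matrix of $X$ given $(Y,Z_h)$, and let $U_i=(\ip{e_i}{X^l})_{l\le p}\in\R^{2p}$. The coordinates of $U_i$ are $\ip{f_i^\alpha}{X}$, for real unit vectors with
\begin{equation}\label{frame}
\sum_{i,\alpha}w_if_i^\alpha(f_i^\alpha)^T=I,\qquad|\ip{f_i^\alpha}{f_j^\beta}|\le|G_{ij}|.
\end{equation}

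We use the covariance equation of stochastic localization \cite{Eldan,EM},
\begin{equation}\label{SL}
dC_h=\sum_lK_l\,d\widetilde{\mathcal B}_l-C_h^2\,dh .
\end{equation}
Here $\widetilde{\mathcal B}$ is a real Brownian motion, and the matrices $K_l$ are the slices of the conditional third central moment tensor $K$ of $X$.

\begin{lemma}\label{clt}
For $0<h_1<h_2$ there are $h_n\in[h_1,h_2]$ with $\E\|C_{h_n}\|_F^2=O(n)$ and the following property. If $\kappa\to0$, then every subsequence has a further subsequence along which $h_n$ converges and the conditional law of $U_i$ given $(Y,Z_{h_n})$ converges in distribution, jointly with its moments, to a random Gaussian measure.
\end{lemma}

\begin{proof}
Put $\Gamma=I+C_h$ and $\widetilde K_l=\Gamma^{-1/2}K_l\Gamma^{-1/2}$. By \eqref{SL} and It\^o's formula, $\tr C_h$ has drift $-\|C_h\|_F^2$, and $\log\det\Gamma$ has drift at most $-\frac12\|\widetilde K\|_F^2$. Both processes are nonnegative and start with expectation at most $2pn$. After localization this gives
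\[
\int_0^\infty\E\bigl(\|C_h\|_F^2+\|\widetilde K\|_F^2\bigr)\,dh\le6pn.
\]
Choose $h_n\in[h_1,h_2]$ at which the integrand is $O(n)$.

Fix $\alpha,\beta,\gamma$ and write $\Gamma^\alpha_{ij}=\ip{f_i^\alpha}{\Gamma f_j^\alpha}$. With suitable signs,
\begin{align*}
\sum_iw_i|K(f_i^\alpha,f_i^\beta,f_i^\gamma)|
&=\Bigl\langle\widetilde K,\sum_i\pm w_i\,\Gamma^{1/2}f_i^\alpha\otimes\Gamma^{1/2}f_i^\beta\otimes f_i^\gamma\Bigr\rangle\\
&\le\|\widetilde K\|_F\Bigl(\sum_{i,j}w_iw_j|\Gamma_{ij}^\alpha\Gamma_{ij}^\beta||G_{ij}|\Bigr)^{1/2}.
\end{align*}
Let $b_{ij}=\E|\Gamma_{ij}^\alpha\Gamma_{ij}^\beta|$. By \eqref{frame}, $\sum w_iw_jb_{ij}\le\E\|\Gamma\|_F^2=O(n)$. Also $b_{ij}\le6$, because $\Gamma$ is positive definite and $\E(\Gamma_{ii}^\alpha)^2\le\E(1+\ip{f_i^\alpha}{X}^2)^2=6$. H\"older's inequality yields
\[
\sum w_iw_jb_{ij}|G_{ij}|\le\Bigl(\sum w_iw_jb_{ij}\Bigr)^{3/4}(6n\kappa)^{1/4}=O(n\kappa^{1/4}).
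\]
Hence $\Eb|K(f_i^\alpha,f_i^\beta,f_i^\gamma)|=O(\kappa^{1/8})$, so the conditional third cumulants of $U_i$ tend to zero.

Let $\pi$ be the law of $U_i$ given $Y$ and the component of $Z_{h_n}$ orthogonal to all $f_i^\alpha$. The remaining component is $t=h_nU_i+\sqrt{h_n}\,g$ with an independent standard Gaussian $g$. The full conditional law is therefore
\[
\pi^t(du)\propto e^{\ip tu-h_n|u|^2/2}\,\pi(du).
\]
Since $\Eb|U_i|^2=2p$, the tuple $(\pi,U_i,g,h_n)$ is tight, and we pass to a convergent subsequence. The Gaussian factor makes $\pi^t$ and all its moments continuous functions of $(\pi,t,h_n)$. In the limit, the third cumulants of $\pi^t$ vanish almost surely, while $t$ has a positive density given $\pi$. These cumulants are the third derivatives of
\[
t\mapsto\log\int e^{\ip tu-h|u|^2/2}\,\pi(du).
\]
This function is thus quadratic, and $\pi^t$ is Gaussian, possibly degenerate.
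\end{proof}

The next lemma identifies the law of the mean. It uses the entropy form of the geometric Brascamp--Lieb inequality \cite{CC}. If orthogonal projections satisfy $\sum w_iP_i=I$ and $\gamma$ is the standard Gaussian measure, then $\sum w_i\mathrm{KL}(P_i\nu\,\|\,P_i\gamma)\le\mathrm{KL}(\nu\,\|\,\gamma)$ for every probability measure $\nu$.

\begin{lemma}\label{indep}
Let $p=1$ and $\kappa\to0$, and let $\mathcal N(W,S)$ be a limit in Lemma~\ref{clt}. Then $0\preceq S\preceq I_2$, and $W\sim\mathcal N(0,I_2-S)$ given $S$.
\end{lemma}

\begin{proof}
Consider the linear map $\Phi(C)=(\sqrt{w_i}\ip{f_i^\alpha}{Cf_i^\beta})_{i,\alpha,\beta}$. By \eqref{frame}, $\|\Phi\|\le1$ and $\|\Phi\Phi^*\|_F^2\le16n\kappa$. Fix $\eta>0$. At most $16n\kappa/\eta^4=o(n)$ singular values of $\Phi$ exceed $\eta$. Hence $\Phi(C)$ lies within $\eta\|C\|_F$ of a fixed subspace of dimension $o(n)$.

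The ball of radius $\sqrt n/\eta$ in this subspace has an $\eta\sqrt n$-net with $e^{o(n)}$ points. Let $\xi$ be the net point nearest to $\Phi(C_{h_n})$, and let $\xi_i$ be its $i$-th block divided by $\sqrt{w_i}$. Let $S_i$ be the conditional covariance of $U_i$. Since $\E\|C_{h_n}\|_F^2=O(n)$, Markov's inequality gives
\[
\Eb\min(1,\|S_i-\xi_i\|_F^2)=O(\eta^2).
\]
Applying the Brascamp--Lieb inequality to the law of $X$ given $\xi$, we obtain for the mutual informations
\[
\sum_iw_iI(U_i;\xi)\le I(X;\xi)=o(n).
\]
The law of $U_i$ does not depend on $i$, so by Pinsker's inequality $U_i$ and $\xi_i$ are asymptotically independent. As $\eta$ is arbitrary, the limit $U\sim\mathcal N(0,I_2)$ of $U_i$ is independent of $S$. Given $(W,S)$, it has law $\mathcal N(W,S)$. Consequently
\[
e^{-|t|^2/2}=\E[e^{\mathrm i\ip tW}\mid S]\,e^{-\ip t{St}/2}
\]
for all $t$, which proves both claims.
\end{proof}

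\section{Phase retrieval as an estimation problem}\label{s3}

\subsection{The posterior mean}

Let $A^*A=\delta I$, and write $a_i=\sqrt{\delta w_i}\,e_i$ and $u_i=\ip{e_i}{x}$. Then $\kappa(A)=\delta^2\kappa$. We keep the frame fixed and regard $\delta$ as the time of counting processes with intensities $w_i|u_i|^2$.

To fix the global phase, we temporarily add the observation $z=z_h=hx+\mathcal B_h$. Define
\begin{gather*}
\hat x=\E[x\mid y,z],\qquad\omega_i=\ip{e_i}{\hat x},\qquad s_i=\E[|u_i|^2\mid y,z],\qquad v_i=s_i-|\omega_i|^2,\\
Q(\delta,h)=\tfrac1n\E\|\hat x\|^2=\Eb|\omega_i|^2=1-\Eb v_i .
\end{gather*}
The function $Q$ is nondecreasing in both arguments. All moments of $\omega_i,s_i,v_i$ are bounded uniformly, by Jensen's inequality. A superscript $\pm i$ means that one count has been added to or removed from $y_i$. We will use the Poisson identity
\begin{equation}\label{mecke}
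\E[y_iF(y,z)]=\delta w_i\,\E[|u_i|^2F^{+i}]=\delta w_i\,\E[s_iF^{+i}].
\end{equation}

\begin{lemma}\label{post}
We have $v_i\ge(1+h+\delta)^{-1}$ and
\begin{align}
(1+h+\delta)\,\hat x&=z+\sum_iy_i\,\frac{\omega_i^{-i}}{s_i^{-i}}\,e_i,\label{fix}\\
(1+h)\,Q&=h+\delta\,\Eb\bigl[\overline{\omega_i}\,(\omega_i^{+i}-\omega_i)\bigr].\label{stein}
\end{align}
\end{lemma}

\begin{proof}
The posterior density is proportional to $|F(x)|^2e^{-c\|x\|^2}$, where $c=1+h+\delta$ and $F(x)=e^{\ip zx}\prod u_i^{y_i}$ is entire. This form is preserved by translations, so we may center the density. Take orthonormal coordinates starting with $e_i$. The monomials $x^\alpha$ are orthogonal for both weights $e^{-c\|x\|^2}$ and $|x_1|^2e^{-c\|x\|^2}$, and their squared norms have ratio $(\alpha_1+1)/c\ge1/c$. This bounds $v_i$.

The Wirtinger derivative $\partial_{\bar x}$ of the density integrates to zero, so
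\[
c\hat x=z+\sum_iy_i\,\E[1/\overline{u_i}\mid y,z]\,e_i.
\]
Adding a count at $i$ multiplies the posterior by $|u_i|^2/s_i$, which gives \eqref{fix}. For \eqref{stein}, take the inner product with $\hat x$ and use $\E\ip z{\hat x}=hn$ and \eqref{mecke}. The terms are integrable because
\begin{equation}\label{ui}
\omega_i^{+i}=\frac{\E[u_i|u_i|^2\mid y,z]}{s_i},\qquad|\omega_i\omega_i^{+i}|^2\le\E[|u_i|^4\mid y,z].
\end{equation}
\end{proof}

We now define the error, which involves $y$ alone. Let $P_1,\dots,P_L$ be orthogonal projections of rank $k$ with $\frac1L\sum_\ell P_\ell=\frac knI$. We call them \emph{patches} and put
\[
\mathcal E(A)=\frac1{Lk}\sum_{\ell=1}^L\ \inf_{\tilde x_\ell}\ \E\min_{\theta}\bigl\|P_\ell x-e^{\mathrm i\theta}\tilde x_\ell(y)\bigr\|^2 ,
\]
where the infimum is over all estimators. The zero estimator has error $1$. For the single patch $P_1=I$, this is the error up to a global phase. Other families allow one phase per patch and can only lower the error. We always assume $k\to\infty$.

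\begin{lemma}\label{reduce}
Let $\|A\|^2\le\delta$. One can append rows to obtain $\widetilde A$ with $\widetilde A^*\widetilde A=\delta I$ and $\kappa(\widetilde A)^{1/2}\le\kappa(A)^{1/2}+\delta\sqrt{3/n}$. For every $h>0$, the function $Q$ of $\widetilde A$ satisfies $\mathcal E(A)\ge1-Q(\delta,h)-o(1)$.
\end{lemma}

\begin{proof}
Suppose $\Delta=\delta I-A^*A\ne0$. In an eigenbasis of $\Delta$, append the vectors $2^{-n/2}\Delta^{1/2}\sigma$ for $\sigma\in\{\pm1\}^n$. Their average coherence is at most $3(\tr\Delta^2)^2/(n(\tr\Delta)^2)\le3\delta^2/n$. The bound on $\kappa(\widetilde A)$ follows because $\sqrt{n\kappa(A)}$ is the Frobenius norm of $\sum_i(a_i\otimes a_i)(a_i\otimes a_i)^*/\|a_i\|^2$.

More data cannot increase the error, so assume $A=\widetilde A$. Take $h_n\in[h/2,h]$ from Lemma~\ref{clt}, and let $V$ be the complex covariance of $x$ given $(y,z_{h_n})$. Then
\begin{equation}\label{patchcov}
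\frac1L\sum_\ell\E\|P_\ell VP_\ell\|_F^2\le\frac kn\,\E\|V\|_F^2=O(k).
\end{equation}
We may assume that $\tilde x_\ell$ is a multiple of a unit vector $b_\ell(y)$ in the range of $P_\ell$. Its error is at least $\|P_\ell x\|^2-|\ip{b_\ell}x|^2$, and
\[
\E[|\ip{b_\ell}x|^2\mid y,z_{h_n}]\le\|P_\ell\hat x\|^2+\|P_\ell VP_\ell\|_F.
\]
Average over $\ell$ and use \eqref{patchcov}.
\end{proof}

\subsection{The scalar model}

Let $r$ be exponentially distributed with mean one. For $q\in[0,1]$, put $\sigma_q=1-q+qr$ and
\[
X_q=\frac{qr}{\sigma_q},\qquad\rho(q)=\E X_q,\qquad t(q)=(1-q)\rho(q),\qquad\tau(q)=\frac{t(q)}q,\qquad H(q)=\E\,\sigma_q\log\sigma_q .
\]
Integration by parts gives $H'=\rho$. The function $t$ vanishes at $0$ and $1$, and it is strictly concave since $t''=-2\E[r^2/\sigma_q^3]$. Hence $\tau$, the left side of \eqref{q}, decreases from $\tau(0)=1$ to $0$. For $h>0$, the equation
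\begin{equation}\label{scalar}
(1+h)q=h+\delta t(q)
\end{equation}
has a unique root $q(\delta,h)\in(0,1)$, and the left side exceeds the right side beyond it. This root is smooth and increasing in $h$, and it tends to $q(\delta)$ as $h\downarrow0$. Implicit differentiation gives $\partial_\delta q=\rho(q)\,\partial_hq=\partial_hH(q)$. Integrating in both variables, we find
\begin{equation}\label{area0}
J(\delta):=\int_0^\infty\Bigl(q(\delta,h)-\frac h{1+h}\Bigr)dh=\int_0^\delta\bigl(H(1)-H(q(\delta'))\bigr)\,d\delta'.
\end{equation}

The next two lemmas will exclude that some measurements, or some directions in $\C$, are predicted better than others.

\begin{lemma}\label{tangent}
For every $p\in(0,1)$ there is $\mu(p)\ge\frac12$ such that
\[
H(q)-H(p)\le\mu(p)\bigl(q\tau(p)-t(q)\bigr)\qquad\text{for all }q\in[0,1].
\]
Moreover, $1\le p/\rho(p)\le\frac32$.
\end{lemma}

\begin{proof}
Put $\beta=(1-p)/p$, so that $X_p=r/(r+\beta)$. Write $\rho=\rho(p)$ and $D=\E X_p^2/\rho\in(0,1)$, and set $\mu(p)=p/D$.

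Let $\tilde r$ have density $re^{-r}$, and let $f=1/(\tilde r+\beta)$. Then $\E f=\rho$ and $-d\rho/d\beta=\E f^2=\rho(1-D)/\beta$. Computing $\Cov(\tilde r,f)$ directly and by parts gives $1-(\beta+2)\rho=-\rho D$, that is,
\begin{equation}\label{D}
1/\rho=\beta+2-D .
\end{equation}
Differentiating, and using $\Var\tilde r=2$, we get
\begin{equation}\label{Dprime}
\frac{2-D(\beta+3-D)}\beta=-\frac{dD}{d\beta}=\frac{\Var f}{\rho^2}\ge\frac{\Cov(\tilde r,f)^2}{2\rho^2}=\frac{D^2}2 .
\end{equation}
So $1/D-\beta/2$ is nondecreasing in $\beta$. It tends to $1$ as $\beta\to0$, whence $\mu\ge\frac12$. At $\beta=1$ we have $\rho=1-\int_0^\infty\frac{e^{-r}}{1+r}dr=0.4036\ldots>\frac25$, so $D>\frac12$ by \eqref{D}. Thus $1/D-\beta/2\le\frac32$ for $\beta\le1$. Since \eqref{Dprime} gives $\mu'(p)\le1/D-(1+\beta)/2$, we conclude that
\begin{equation}\label{mu}
\mu'(p)\le1/D\quad\text{for all }p,\qquad\mu'(p)\le1\quad\text{for }p\ge\tfrac12 .
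\end{equation}
The last assertion of the lemma follows from $p/\rho=1+p(1-D)$, since $p\le\frac12$ or $D\ge\frac12$.

By continuity we may fix $q\in(0,1)$. Let
\[
g(p)=\mu(p)\,q\,(\tau(p)-\tau(q))+H(p)-H(q),
\]
so that $g(q)=0$. Direct computation gives
\[
q(\tau(p)-\tau(q))=\frac{q-p}p\,\E X_pX_q,\qquad g'(p)=\frac{q-p}p\bigl(\mu'(p)\,\E X_pX_q-\rho\bigr).
\]
If $p>q$, then $\E X_pX_q\le\rho D$. If $\frac12\le p<q$, we use $\E X_pX_q\le\rho$. In both cases the last bracket is nonpositive by \eqref{mu}, and integration from $q$ gives $g(p)\ge0$.

It remains to treat $p<q$ with $\beta\ge1$. We have $X_q-X_p=\frac{q-p}pX_p/\sigma_q$ and $\E\sigma_q=1$. The Cauchy--Schwarz inequality therefore gives $\E X_pX_q\ge\rho D+(q-p)\rho^2/p$. The function $(1-\rho(v))/(1-v)=\E[1/\sigma_v]$ is convex and minimal at $0$, hence nondecreasing. It follows that $\rho(v)\le\rho+(v-p)(1-\rho)/(1-p)$ for $v\ge p$. Thus
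\[
g(p)=\frac{q-p}D\,\E X_pX_q-\int_p^q\rho(v)\,dv\ge(q-p)^2\Bigl(\frac{\rho^2}{pD}-\frac{1-\rho}{2(1-p)}\Bigr).
\]
By \eqref{D}, the bracket multiplied by $2(1-p)D/\rho^2$ equals
\[
2\beta-D(\beta+2-D)(\beta+1-D)=(\beta-D)\bigl(2-D(\beta+3-D)\bigr).
\]
This is nonnegative by \eqref{Dprime} and $\beta\ge1>D$.
\end{proof}

\begin{lemma}\label{aniso}
Let $0\preceq S\preceq I_2$, $W\sim\mathcal N(0,I_2-S)$ and $s=\frac12(|W|^2+\tr S)$. Put
\[
q_S=1-\tfrac12\tr S,\qquad H_S=\E\,s\log s,\qquad T_S=\E\,\frac{\ip W{SW}}{2s}.
\]
Then $0\le2(H_S-H(q_S))\le t(q_S)-T_S$. The first inequality is strict unless $S$ is a multiple of $I_2$.
\end{lemma}

\begin{proof}
Write $q=q_S$ and $I_2-S=\operatorname{diag}(q+b,q-b)$. All terms vanish if $b=0$, so assume $b\ne0$. Let $W=(I_2-S)^{1/2}g$ with $g$ standard Gaussian. Then $s=\sigma_q+\zeta$, where $r=|g|^2/2$ and $\zeta=b(g_1^2-g_2^2)/2$. Given $r$, the variable $\zeta$ is symmetric, and $|\zeta|<\sigma_q$.

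Gaussian integration by parts gives $\E[W_l^2/s]=\E[(g_l^2-1)\log s]$. With Jensen's inequality, this yields
\[
T_S=(1-q)\bigl(1-(1-q)\E[1/s]\bigr)-\E[\zeta\log s]\le t(q)-\E[\zeta\log s].
\]
The claim follows on comparing the two series
\[
\E[\zeta\log s]=\sum_{j\ge1}\frac{\E[\zeta^{2j}\sigma_q^{1-2j}]}{2j-1},\qquad H_S-H(q)=\sum_{j\ge1}\frac{\E[\zeta^{2j}\sigma_q^{1-2j}]}{2j(2j-1)}.\qedhere
\]
\end{proof}

\section{Error analysis of optimal reconstruction}\label{s4}

We begin with a bound that assumes nothing about the system except its dose.

\begin{theorem}\label{all}
If $\|A\|^2\le\delta$, then $\liminf\mathcal E(A)\ge1-B(\delta)$, with $B$ as in \eqref{B}.
\end{theorem}

\begin{proof}
Call the given dose $\delta_0$. By Lemma~\ref{reduce}, it suffices to bound $Q(\delta_0,h)$ for small $h$, uniformly over all frames.

As the dose grows, $\hat x$ is a square integrable martingale which jumps by $\hat x^{+i}-\hat x$ at rate $w_is_i$. Hence, for almost every $\delta$,
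\[
\partial_\delta Q\ge\Eb\,s_i\|\hat x^{+i}-\hat x\|^2\ge\Eb\,s_i|\omega_i^{+i}-\omega_i|^2 .
\]
Apply the Cauchy--Schwarz inequality to \eqref{stein}, then the bound on $v_i$ and Jensen's inequality. This gives
\[
\bigl((1+h)Q-h\bigr)^2\le\delta^2\,\Eb\Bigl[\frac{|\omega_i|^2}{s_i}\Bigr]\partial_\delta Q\le\frac{\delta^2\,Q\,\partial_\delta Q}{Q+(1+h+\delta)^{-1}} .
\]
Let $h<1$ and suppose $Q(\delta_0,h)\ge\sqrt h$. Then $(1+h)Q-h\ge(1-\sqrt h)Q$ for all $\delta\ge\delta_0$. The nondecreasing function $F(u)=1/Q(1/u,h)\ge1$ therefore satisfies
\[
F'(u)\ge\vartheta\Bigl(1+\frac{uF(u)}{1+u}\Bigr)\quad\text{for almost all }u\in(0,1/\delta_0),\qquad\vartheta=\frac{(1-\sqrt h)^2}{1+h}.
\]
By Gronwall's inequality, $F$ dominates the solution $F_\vartheta$ of the corresponding equation with $F_\vartheta(0)=1$. In either case,
\[
Q(\delta_0,h)\le\max\{\sqrt h,\ 1/F_\vartheta(1/\delta_0)\}.
\]
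As $h\to0$, $F_\vartheta$ tends to $F_1(u)=(3e^u-2-u)/(1+u)=1/B(1/u)$.
\end{proof}

For incoherent systems the posterior can be computed exactly. We compare two integral formulas for the mutual information, in the manner of the area theorem of coding theory \cite{MMU}. Put $s_i^\circ=\E[|u_i|^2\mid y]$ and $\mathcal H(\delta)=\Eb\,s_i^\circ\log s_i^\circ$, which is nondecreasing in $\delta$. Then
\begin{equation}\label{area}
\frac1nI(x;y)=\int_0^\infty\Bigl(Q(\delta,h)-\frac h{1+h}\Bigr)dh=\int_0^\delta\bigl(H(1)-\mathcal H(\delta')\bigr)\,d\delta'.
\end{equation}
The first equality follows from $\partial_hI(x;z_h\mid y)=n(1-Q)$ \cite{GSV}, since $I(y;z_h)=I(x;z_h)-I(x;z_h\mid y)$ increases to $I(y;x)$. The second is the formula $I=\int\sum_i\E[\lambda_i\log\lambda_i-\hat\lambda_i\log\hat\lambda_i]$ for counting processes with intensities $\lambda_i$ and filtered intensities $\hat\lambda_i$ \cite{LS,GSV2}.

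\begin{theorem}\label{exact}
Let $A^*A=\delta I$ and $\kappa(A)\to0$.
\begin{enumerate}
\item[(a)] For $h>0$ and $q=q(\delta,h)$, we have $Q(\delta,h)\to q$, $v_i\to1-q$ in probability and $\omega_i\to\mathcal{CN}(0,q)$ in distribution. The same holds if $h$ is replaced by a sequence converging to $h$.
\item[(b)] Without the auxiliary observation, $\frac1nI(x;y)\to J(\delta)$ and $\Eb(s_i^\circ)^2\to1+q(\delta)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the limiting equation.} Apply Lemmas~\ref{clt} and~\ref{indep} with $Y=y$ and any interval $[h_1,h_2]$. Consider a subsequence with $h_n\to h'$ and limit $\mathcal N(W,S)$. Then $s_i$ converges in distribution to $s=\frac12(|W|^2+\tr S)$, which is positive almost surely.

For $U\sim\mathcal N(W,S)$ we have $\Cov(U,|U|^2)=2SW$. By \eqref{ui}, the real part of $\overline{\omega_i}(\omega_i^{+i}-\omega_i)$ thus converges in distribution to $\ip W{SW}/(2s)$, and it is bounded in $L^2$. With \eqref{stein} we obtain
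\begin{equation}\label{lim}
Q(\delta,h_n)\to\bar q:=\E q_S,\qquad\Eb\,s_i\log s_i\to\E H_S,\qquad(1+h')\bar q=h'+\delta\,\E T_S .
\end{equation}

\emph{Step 2: two upper bounds.} Lemma~\ref{aniso} and concavity give
\begin{equation}\label{jensen}
\E T_S\le\E\,t(q_S)\le t(\bar q).
\end{equation}
So $\bar q\le q(\delta,h')$ by \eqref{scalar}. Take $h_1=h$ and let $h_2\downarrow h$. Since $Q$ is monotone,
\begin{equation}\label{up1}
\limsup Q(\delta,h)\le q(\delta,h).
\end{equation}
Next let $q(\delta)<p<1$, so that $\tau(p)\le1/\delta$. Since $\mu(p)\ge\frac12$, Lemmas~\ref{tangent} and~\ref{aniso} and \eqref{lim} yield
\[
\E H_S\le H(p)+\mu(p)\bigl(\bar q\,\tau(p)-\E T_S\bigr)\le H(p)+\mu(p)h'/\delta .
\]
By Jensen's inequality, $\mathcal H(\delta)\le\Eb\,s_i\log s_i$. Letting $h_2\to0$ and then $p\downarrow q(\delta)$, we get
\begin{equation}\label{up2}
\limsup\mathcal H(\delta)\le H(q(\delta)).
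\end{equation}

\emph{Step 3: both bounds are equalities.} The bounds hold at every dose, and they enter \eqref{area} with opposite signs. By Lemma~\ref{post}, the first integrand in \eqref{area} lies between $0$ and $\delta/(1+h)^2$. The second lies between $0$ and $H(1)$. Fatou's lemma and \eqref{area0} give
\[
\limsup\tfrac1nI(x;y)\le J(\delta)\le\liminf\tfrac1nI(x;y).
\]
Hence $\frac1nI(x;y)\to J(\delta)$. In view of \eqref{up1} and \eqref{up2}, both integrands then converge in $L^1$ to those of \eqref{area0}. The functions $Q(\delta,\cdot)$ and $\mathcal H$ are monotone and their limits are continuous. So $Q(\delta,h)\to q(\delta,h)$ and $\mathcal H(\delta)\to H(q(\delta))$, locally uniformly in $h>0$ and in $\delta>0$, respectively.

\emph{Step 4: conclusion.} In \eqref{lim} we now have $\bar q=q(\delta,h')$, which forces equality in \eqref{jensen}. Strict concavity and Lemma~\ref{aniso} give $S=(1-\bar q)I_2$ almost surely. This proves (a) along the levels $h_n$.

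For a level $h\le h_n$, the martingale property gives
\begin{gather*}
\Eb|\omega_i(h_n)-\omega_i(h)|^2=Q(\delta,h_n)-Q(\delta,h),\\
v_i(h)=\E\bigl[v_i(h_n)+|\omega_i(h_n)-\omega_i(h)|^2\bigm|y,z_h\bigr].
\end{gather*}
Taking $[h_1,h_2]=[h+\eta,h+2\eta]$ and letting $\eta\to0$ proves (a) in general.

In particular, $\Eb s_i^2\to1+q(\delta,h)^2$ and $\Eb\,s_i\log s_i\to H(q(\delta,h))$. Since $s_i^\circ=\E[s_i\mid y]$,
\[
\Eb\bigl(\sqrt{s_i}-\sqrt{s_i^\circ}\bigr)^2\le\Eb\,s_i\log(s_i/s_i^\circ)\longrightarrow H(q(\delta,h))-H(q(\delta)).
\]
The right side vanishes as $h\to0$. As all moments are bounded, (b) follows.
\end{proof}

Combining Lemma~\ref{reduce} with (a) and letting $h\to0$ gives the dose limit.

\begin{corollary}\label{limit}
If $\|A\|^2\le\delta$ and $\kappa(A)\to0$, then $\liminf\mathcal E(A)\ge1-q(\delta)$. In particular, for $\delta\le1$ no estimator is asymptotically better than the zero estimator.
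\end{corollary}

Attaining this bound from $y$ alone requires more than incoherence. For example, real vectors $a_i$ cannot distinguish $x$ from $\bar x$. Suppose the measurements split into groups $I_1,\dots,I_L$ with
\[
\sum_{i\in I_\ell}w_ie_ie_i^*=\frac n{Lk}P_\ell.
\]
We call the system \emph{$\theta$-mixing} on these patches if, for all $M\in\C^{n\times n}$,
\begin{equation}\label{mix}
\sum_\ell\sum_{i\in I_\ell}w_i\Bigl(\bigl|e_i^*Me_i-\tfrac1k\tr P_\ell M\bigr|^2+\bigl|e_i^*M\overline{e_i}\bigr|^2\Bigr)\le\theta\|M\|_F^2 .
\end{equation}

\begin{theorem}\label{attain}
Let $A^*A=\delta I$, and let the system be $\theta$-mixing with $\theta\to0$ and $k\to\infty$. Then $\kappa(A)\to0$ and $\mathcal E(A)\to1-q(\delta)$.
\end{theorem}

\begin{proof}
Let $\ell$ be the group of the random index $i$. It is uniformly distributed.

The map $\Phi(M)=(\sqrt{w_i}\,e_i^*Me_i)_i$ satisfies $\|\Phi\|\le1$ and $\|\Phi\|_F^2=n$. By \eqref{mix}, it is within $\sqrt\theta$ in operator norm of the map $M\mapsto(\sqrt{w_i}\,k^{-1}\tr P_\ell M)_i$, whose squared Frobenius norm is $n/k$. Hence
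\[
\sqrt\kappa=\|\Phi\Phi^*\|_F/\sqrt n\le k^{-1/2}+\sqrt\theta\to0.
\]
By Corollary~\ref{limit}, it remains to construct an estimator when $q=q(\delta)>0$. Put $\Sigma_\ell=\frac1kP_\ell\,\E[xx^*\mid y]\,P_\ell$. We first show that
\begin{equation}\label{frob}
\liminf\Eb\|\Sigma_\ell\|_F^2\ge q^2 .
\end{equation}

Let $x'$ be a conditionally independent copy of $x$ given $y$, and let $u_i'=\ip{e_i}{x'}$. By Theorem~\ref{exact}(b), $\Eb|u_i|^2|u_i'|^2\to1+q^2$. Apply Lemma~\ref{clt} to $X=(x,x')$, with no observation $Y$ and with the interval $[\eta,2\eta]$, $\eta<1$. Write $Z=Z_{h_n}$. The relative entropy of a measure with respect to $\mathcal{CN}(0,I)$ is at least the squared norm of its mean. Thus
\[
\E\|\E[x\mid Z]\|^2\le I(X;Z)\le h_n\E\|X\|^2\le4\eta n,
\]
and likewise for $x'$. Centering $u_i$ and $u_i'$ given $Z$ therefore changes $\Eb|u_i|^2|u_i'|^2$ by $O(\sqrt\eta)$, with an absolute constant.

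Let $V,V'$ be the covariances of $x,x'$ given $Z$. Let $M$ and $\widetilde M$ be their conditional cross-covariances, formed with the adjoint and with the transpose, respectively. Lemma~\ref{clt} and Wick's formula give
\[
1+q^2=\Eb\bigl[(e_i^*Ve_i)(e_i^*V'e_i)+|e_i^*Me_i|^2+|e_i^*\widetilde M\overline{e_i}|^2\bigr]+O(\sqrt\eta)+o(1).
\]
All four matrices have expected squared Frobenius norm $O(n)$. By \eqref{mix}, the last term is negligible, and each other quadratic form may be replaced by the corresponding normalized trace over the patch. Now
\[
0\le\tfrac1k\tr P_\ell V\le\tfrac1k\E[\|P_\ell x\|^2\mid Z]\to1\quad\text{in }L^2,
\]
and the same holds for $V'$. Undoing the centering gives
\[
\Eb\bigl|\tfrac1k\tr P_\ell M\bigr|^2\le\tfrac1{k^2}\Eb|\ip{x'}{P_\ell x}|^2+O(\sqrt\eta)=\Eb\|\Sigma_\ell\|_F^2+O(\sqrt\eta).
\]
Letting $\eta\to0$ proves \eqref{frob}.

Return to the observation $(y,z_{h_n})$, with $h_n\in[\eta,2\eta]$ from Lemma~\ref{clt}. Along a subsequence with $h_n\to h$, put $q_h=q(\delta,h)$. By Theorem~\ref{exact}(a),
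\begin{equation}\label{norm}
\frac1k\|P_\ell\hat x\|^2=\frac1k\E[\|P_\ell x\|^2\mid y,z]-\frac Ln\sum_{i\in I_\ell}w_iv_i\longrightarrow q_h\quad\text{in }L^2 .
\end{equation}
The matrix $\Sigma_\ell'=\frac1kP_\ell\,\E[\hat x\hat x^*\mid y]\,P_\ell$ satisfies $0\preceq\Sigma'_\ell\preceq\Sigma_\ell$, and $\Eb\|\Sigma_\ell-\Sigma'_\ell\|_F^2=O(1/k)$ by \eqref{patchcov}. Since $\|\Sigma_\ell'\|_F^2\le\|\Sigma_\ell\|\tr\Sigma'_\ell$, we deduce from \eqref{frob} and \eqref{norm} that $\liminf\Eb\|\Sigma_\ell\|\ge q^2/q_h$.

Let $b_\ell(y)$ be a leading unit eigenvector of $\Sigma_\ell$, and let $\chi=\frac1k|\ip{b_\ell}x|^2$. Then $\Eb\chi=\Eb\|\Sigma_\ell\|$. On the other hand, $|\ip{b_\ell}x|\le\|P_\ell\hat x\|+|\ip{b_\ell}{x-\hat x}|$, so \eqref{patchcov} and \eqref{norm} give $\Eb(\chi-q_h)_+\to0$. Letting $\eta\to0$ shows that $\chi\to q$ in $L^1$. The estimator $\tilde x_\ell=\sqrt{kq}\,b_\ell$ has error
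\[
1+q-2\sqrt q\;\Eb\sqrt\chi\longrightarrow1-q.\qedhere
\]
\end{proof}

\section{Examples}\label{s5}

\subsection{Ptychography and chirp masks}

Consider images on $\mathbb Z_N^2$, where $N$ is odd and $n=N^2$. Let the probe $\varphi$ be supported on a square of $k\ge2$ pixels, on which it has modulus $k^{-1/2}$ and independent uniform phases. Choose $L$ distinct scan positions $\ell$ such that every pixel is illuminated exactly $R$ times. Then $Lk=Rn$ and $R\le k$. The far-field measurements are
\[
e_{\ell,\nu}(j)=e^{2\pi\mathrm i\,\nu\cdot j/N}\varphi(j-\ell),\qquad w_{\ell,\nu}=1/L,\qquad\nu\in\mathbb Z_N^2 ,
\]
and $P_\ell$ is the restriction to the square illuminated at position $\ell$.

\begin{proposition}
With probability at least $1-1/k$, this system is $\theta$-mixing with $\theta=2/R+c\sqrt{\log k/k}$, where $c$ is an absolute constant. For such probes, $\mathcal E(A)\to1-q(\delta)$ as $R\to\infty$, however large the image is compared with the probe.
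\end{proposition}

\begin{proof}
Put $\psi_{\ell,d}(j)=\varphi(j-\ell)\overline{\varphi(j+d-\ell)}$ and $\tilde\psi_{\ell,d}(j)=\varphi(j-\ell)\varphi(d-j-\ell)$. By Parseval's identity in $\nu$, the left side of \eqref{mix} equals
\[
\frac kR\sum_{d\ne0}\sum_\ell\bigl|\ip{\psi_{\ell,d}}{(M_{j,j+d})_j}\bigr|^2+\frac kR\sum_d\sum_\ell\bigl|\ip{\tilde\psi_{\ell,d}}{(M_{j,d-j})_j}\bigr|^2 .
\]
It suffices to bound the Gram matrices of $(\psi_{\ell,d})_\ell$ and $(\tilde\psi_{\ell,d})_\ell$. Their diagonal entries are at most $1/k$. Each row has at most $4R$ nonzero entries, because a square that meets a given square contains one of its corners.

An off-diagonal entry is $k^{-2}$ times a sum of at most $k$ products of four phases or conjugate phases. Each product has mean zero, since $\ell\ne\ell'$ and, in the first case, $d\ne0$ or, in the second, $2(\ell-\ell')\ne0$. A product shares a phase with at most $12$ others, so the sum splits into $13$ sums of independent terms.

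The entries depend only on $(d,\ell-\ell')$ or on $(d-2\ell,\ell-\ell')$, so there are $O(k^2)$ different nonempty sums. By Hoeffding's inequality, all off-diagonal entries are $O(k^{-3/2}\sqrt{\log k})$ with probability at least $1-1/k$. Bounding each Gram matrix by its largest absolute row sum gives $\theta$. The last claim is Theorem~\ref{attain}.
\end{proof}

For a short probe, this determines the error with one free phase per scan position. For a full-field probe, $k=n$, it determines the error up to a single global phase.

There are also examples without randomness. Let $n$ be an odd prime and take $R\le n$ chirp masks,
\[
e_{\ell,\nu}(j)=n^{-1/2}e^{2\pi\mathrm i(\ell j^2+\nu j)/n},\qquad w_{\ell,\nu}=1/R,\qquad1\le\ell\le R,\quad\nu\in\mathbb Z_n,
\]
with the single patch $I$. These bases are mutually unbiased, so the traceless parts of $ee^*$ from different bases are orthogonal. The first part of \eqref{mix} is therefore at most $\|M\|_F^2/R$. By the evaluation of quadratic Gauss sums, the Gram matrix of the matrices $ee^T$ has identity diagonal blocks and off-diagonal blocks of norm $n^{-1/2}$. Thus \eqref{mix} holds with $\theta=2/R+n^{-1/2}$, and the global error tends to $1-q(\delta)$ as $R\to\infty$.

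\subsection{Discussion of the regularization parameter}

In \eqref{loss}, the parameter $\varepsilon$ serves to remove a singularity. It also occurs in the equation of the optimal estimator.

\begin{corollary}
Under the assumptions of Theorem~\ref{exact}, for $h>0$ the posterior mean satisfies
\begin{equation}\label{flow}
\sum_i\Bigl(\ip{a_i}{\hat x}-\frac{y_i\,\ip{a_i}{\hat x^{-i}}}{|\ip{a_i}{\hat x^{-i}}|^2+\varepsilon_i}\Bigr)a_i+(1+h)\hat x-z=0,
\end{equation}
where $\varepsilon_i=\|a_i\|^2v_i^{-i}$, and
\[
\frac1n\,\E\sum_iy_i\Bigl|\frac{\varepsilon_i}{\|a_i\|^2}-\bigl(1-q(\delta,h)\bigr)\Bigr|\to0.
\]
\end{corollary}

\begin{proof}
Equation \eqref{flow} restates \eqref{fix}. By \eqref{mecke}, the last expression equals $\delta\,\Eb\,s_i|v_i-1+q(\delta,h)|$, which tends to zero by Theorem~\ref{exact}(a).
\end{proof}

The sum in \eqref{flow} is the Wirtinger gradient of \eqref{loss}, except that each photon is evaluated at the estimate obtained without it. This is the cavity correction familiar from message passing \cite{BKMMZ}. The remaining terms come from the prior and from $z$.

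Suppose all $a_i$ have the same norm and $\delta>1$. As $h\to0$, the value of $\varepsilon$ becomes
\[
\varepsilon=\delta(1-q(\delta))\,\frac nm=\frac{q(\delta)}{\rho(q(\delta))}\,\frac nm\in\Bigl[\frac nm,\ \frac{3n}{2m}\Bigr]
\]
by Lemma~\ref{tangent}. It is thus nearly independent of the dose. This suggests the rule $\varepsilon\approx n/m$, although we do not prove that the rule is optimal for the uncorrected iteration of \cite{DFR}.

\section{Conclusion}\label{s6}

We determined the smallest error with which incoherent photon-counting systems can reconstruct a Gaussian object at a given dose. Reconstruction begins at exactly one photon per pixel, and densely scanned ptychography attains the optimum on each patch. For arbitrary systems, the attainable correlation is exponentially small in $1/\delta$.

Two questions remain open. We do not know whether a coherent system can exceed $q(\delta)$; Theorem~\ref{all} only bounds the possible gain. Also, our estimator requires a posterior expectation, and we have not shown that it can be computed efficiently. Equation \eqref{flow} points to a corrected Poisson flow as a candidate algorithm.

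\end{document}
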